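\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Parallel Resolution of Conflicts:\\ Tight Round Bounds for Black-Box Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A main reason for decomposing an inconsistent knowledge base is to let many experts repair it in parallel. We determine how much time this can save in the black-box setting, where a randomized coordinator sees only the answers to consistency checks and orders $Q$ checks per round. Suppose that the base has $n$ formulae, that every maximal consistent subset discards at most $d$ of them, and that $Q\ge n^2$. We prove that finding such a subset takes $\Theta(1+\sqrt{d\log(2n/d)/\log Q})$ rounds in the worst case. The same bound holds for finding a minimal unsatisfiable subset (MUS) when all MUSes have size at most $d$. For $d=n$ it reads $\Theta(1+\sqrt{n/\log Q})$. This closes, for general independence systems, the gap between $n^{1/3}$ and $n^{1/2}$ left by Karp, Upfal and Wigderson in 1985. The lower bound holds for Horn formulae of polynomial size and for quantum queries. We also show that the MUS-decomposition helps even when it is unknown. If its components have at most $c$ formulae, then with $O(n^4)$ checks per round the worst-case number of rounds for repair is $\sqrt c$, up to factors polylogarithmic in $n$.
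\end{abstract}

\section{Introduction}\label{sec:intro}

Two tasks underlie most methods for handling an inconsistent knowledge base (KB). One is to find a \emph{repair}, that is, a maximal consistent subset. The other is to find a \emph{conflict}, that is, a minimal unsatisfiable subset (MUS). They are the basic steps of model-based diagnosis \cite{Reiter87} and of explanation in constraint solving \cite{Junker04}. The standard algorithms for both use the consistency test as a black box \cite{Junker04,MJB13}. The test can therefore be carried out by a solver, by a human expert, or by an oracle that judges claims in natural language \cite{HKK26}.

When tests are slow, one wants to run many at once. This is the motivation of Jabbour, Ma, Raddaoui, Sa\"is and Salhi \cite{JMRSS14}, who introduce MUS-decompositions and the distribution index in order to share conflicts among experts. They observe that the KB may still be inconsistent after the experts have treated a distributable MUS-decomposition, so that the process may have to be repeated. This raises the question studied here: \emph{how many rounds of parallel work does a repair require?} We allow the coordinator to distribute the checks in any way.

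The abstract form of this question goes back to Karp, Upfal and Wigderson \cite{KUW88}. With polynomially many checks per round, they showed that $O(\sqrt n)$ rounds suffice and that $\widetilde\Omega(n^{1/3})$ are necessary. The upper bound has recently been improved for matroids \cite{KPS25}. To our knowledge, the gap has remained open for general independence systems, which are exactly the families of consistent subsets of KBs.

The results of this paper are the following. All of them concern black-box access to a KB of $n$ formulae, with $Q\ge n^2$ checks per round.
\begin{itemize}
\item We prove a lower bound of $\Omega(\sqrt{n/\log Q})$ rounds for finding a repair. It holds for Horn formulae of polynomial size. It remains true if every failed check comes with the MUS found by the usual deletion procedure. It also holds for quantum yes/no checks.
\item We give a matching randomized protocol. More generally, if all repairs discard at most $d$ formulae, the optimal number of rounds is
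\[
\Theta\Bigl(1+\sqrt{d\log(2n/d)/\log Q}\Bigr).
\]
The same holds for finding a MUS when all MUSes have size at most $d$. For polynomial $Q$ and $d\le n^{0.99}$, this is $\Theta(\sqrt d)$.
\item We show that if the components of the MUS-decomposition have at most $c$ formulae, then a repair can be found in $O((\sqrt c+\log\log n)\log n)$ expected rounds of $O(n^4)$ checks. The protocol is told neither the decomposition nor $c$. Conversely, $\Omega(\sqrt{c/\log Q})$ rounds are necessary.
\end{itemize}

Sections \ref{sec:prelim} and \ref{sec:model} fix the notation and the model and review earlier bounds. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} gives the matching protocol. Section \ref{sec:decomp} treats KBs with small components. Section \ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

A KB is a finite set $K=\{\alpha_1,\dots,\alpha_n\}$ of propositional formulae. We identify it with $[n]=\{1,\dots,n\}$ and write $\overline X=[n]\setminus X$. A \emph{Horn formula} is a conjunction of Horn clauses. We write $\log$ for the logarithm in base $2$.

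\begin{definition}[MUS, repair]
A set $M\subseteq K$ is a MUS if it is inconsistent and all its proper subsets are consistent. A set $X\subseteq K$ is a repair if it is consistent and all its proper supersets in $K$ are inconsistent. We denote by $d(K)$ the largest value of $|\overline X|$ over all repairs $X$.
\end{definition}

A consistent set $X$ \emph{blocks} a formula $x$ if $X\cup\{x\}$ is inconsistent. Thus a repair is a consistent set that blocks every formula outside it.

The consistent subsets of $K$ form an \emph{independence system}: a family that contains $\emptyset$ and is closed under subsets. Every independence system on $[n]$ arises in this way. Indeed, take $\alpha_x=p_x\wedge\Phi$, where $\Phi$ has the clause $\bigvee_{x\in M}\neg p_x$ for each minimal set $M$ outside the family.

\begin{definition}[\cite{JMRSS14}]
The MUS-graph of $K$ has the MUSes as vertices, two of them being adjacent when they intersect. The MUS-decomposition of $K$ has one member for each connected component of this graph, namely the union of the MUSes in it. The distribution index $I_{\cal D}(K)$ is the largest number of pairwise disjoint MUSes whose union contains no other MUS.
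\end{definition}

By the \emph{components} of $K$ we mean the members of its MUS-decomposition, together with a singleton for each formula that lies in no MUS. The components partition $K$, and each MUS lies in one of them. Hence a set is consistent iff its intersection with every component is consistent. We denote by $c(K)$ the size of the largest component.

\section{Parallel Repair Protocols}\label{sec:model}

We use the query model of \cite{KUW88}, phrased in terms of experts.

\begin{definition}[Protocol]
A protocol with $Q$ experts is run by a coordinator who knows $n$ but does not see the formulae. In each round, the coordinator chooses at most $Q$ subsets of $[n]$ and learns which of them are consistent. The choice may depend on random bits and on the answers of earlier rounds. At the end, the coordinator outputs a subset of $[n]$. Computation between rounds is free.
\end{definition}

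In \cite{JMRSS14} the experts work with actual conflicts, so we also consider a stronger kind of answer.

\begin{definition}[Explaining expert]
Given an inconsistent set $X$, an explaining expert also returns a MUS of $X$. It is obtained by scanning $X$ from the largest index to the smallest and deleting a formula whenever the remaining set is still inconsistent.
\end{definition}

Our protocols use only yes/no answers. Our lower bound for repairs allows explaining experts.

Let us recall the earlier bounds. With a single expert, a MUS of size $d$ can be found with $O(d\log(2n/d))$ checks \cite{Junker04}. The same technique applies to any monotone predicate, and hence to repairs \cite{MJB13}. Parallel MUS extraction has been studied experimentally in \cite{BMM13}.

Karp, Upfal and Wigderson \cite{KUW88} gave a randomized protocol that takes $O(\sqrt n)$ rounds on any independence system. Their lower bound of $\widetilde\Omega(n^{1/3})$ rounds, for polynomial $Q$, uses partition matroids. Khanna, Putterman and Song \cite{KPS25} showed that $\widetilde O(n^{1/3})$ rounds suffice for partition matroids and that $\widetilde O(n^{7/15})$ suffice for all matroids. So a lower bound with exponent $1/2$ cannot come from matroids.

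As in \cite{KUW88}, and in later adaptivity bounds such as \cite{BS18}, our hard instance is a sequence of constraints of which only one can be discovered per round. The difference lies in the constraints. In a partition matroid, each constraint counts the elements of its own part. Its threshold is sharp only if the part is large, which limits the number of constraints. Each of our constraints depends on all the formulae and has a sharp threshold, yet it can be satisfied by discarding few of them.

\section{A Lower Bound on the Number of Rounds}\label{sec:lower}

\subsection{Gates with a Sharp Threshold}

We need a random monotone property of the set $Y$ of discarded formulae. It should hold when $Y$ is large, fail with high probability for any given slightly smaller $Y$, and always be witnessed by a small subset of $Y$. A random monotone DNF in the style of Talagrand \cite{Talagrand96} behaves in this way, but it has exponential size. Paths in a random graph give the same behavior in polynomial size.

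\begin{definition}[Gate]
Let $0<q\le 1/2$, let $s\ge1$ be an integer, and put $w=n^2$ and $\mu=qw$. Assume that $\mu\ge s(s+1)$.

A $(q,s)$-network has $s$ layers of $w$ nodes. Each node $v$ has a uniformly random label $\lambda(v)\in[n]$. Each node has an arc to each node of the next layer with probability $1/\mu$. All these choices are independent.

A $(q,s)$-gate is the disjoint union of $3n$ independent $(q,s)$-networks. A set $Y\subseteq[n]$ opens the gate if some path from a first layer to a last layer has all its labels in $Y$.
\end{definition}

\begin{lemma}\label{lem:gate}
Let $G$ be a $(q,s)$-gate.
\begin{itemize}
\item[(1)] Every set that opens $G$ has a subset of size at most $s$ that opens $G$.
\item[(2)] A fixed set $Y$ with $|Y|\le\theta qn$ opens $G$ with probability at most $2n^3\theta^s$.
\item[(3)] With probability at least $1-2^{-2n}$, every set $Y$ with $|Y|\ge qn$ opens $G$.
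\end{itemize}
\end{lemma}

\begin{proof}
For (1), keep the labels of one path.

Now fix $Y$ and call a node \emph{live} if its label is in $Y$. Nodes are live independently, with probability $y=|Y|/n$. In one network, the expected number of live paths through all the layers is $(yw)^s\mu^{-(s-1)}=\mu(y/q)^s$. Since $3n\mu\le 2n^3$, this proves (2).

For (3), we show that one network has such a path with probability at least $1/2$ when $y\ge q$. By monotonicity, we may assume that nodes are live with probability exactly $q$. For a node $v$, let $W(v)$ be the number of live paths from the first layer to $v$. Let $N_t$ and $S_t$ be the sums of $W(v)$ and of $W(v)^2$ over layer $t$.

Given the first $t$ layers, the variables $W(v)$ of layer $t+1$ are independent. Each has mean $N_t/w$ and second moment at most $q(N_t^2/\mu^2+S_t/\mu)$. Therefore
\[
\E N_{t+1}=\E N_t,\qquad
\E S_{t+1}\le \E N_t^2/\mu+\E S_t,\qquad
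\E N_{t+1}^2\le \E N_t^2+\E S_{t+1}.
\]
Initially, $\E N_1=\E S_1=\mu$ and $\E N_1^2\le\mu^2+\mu$. By induction, for all $t\le s$,
\[
\E S_t\le 2t\mu\qquad\text{and}\qquad \E N_t^2\le\mu^2+t(t+1)\mu\le2\mu^2 .
\]
Hence $\Pr[N_s>0]\ge(\E N_s)^2/\E N_s^2\ge1/2$. So $Y$ fails to open the gate with probability at most $2^{-3n}$. A union bound over $Y$ gives (3).
\end{proof}

\subsection{A Hard Knowledge Base}

Fix integers $n\ge8$, $1\le d\le n/8$ and $Q\ge n$, and put
\begin{equation}\label{eq:R}
R=\left\lfloor\frac15\sqrt{\frac{d\log(n/(4d))}{\log Q}}\right\rfloor .
\end{equation}
Note that $R\le d$. Assuming $R\ge1$, let
\[
s=\lfloor d/R\rfloor,\qquad \theta=(4d/n)^{1/R},\qquad q_j=\tfrac12\theta^{j-1}\quad(1\le j\le R+1).
\]
The thresholds decrease from $q_1=1/2$ to $q_{R+1}=2d/n$, and $q_jn^2\ge2dn\ge s(s+1)$. For $1\le j\le R$, let $G_j$ be a $(q_j,s)$-gate, the gates being independent. Since $s\ge d/(2R)$, equation (\ref{eq:R}) gives $\theta^s\le Q^{-12}$. Hence
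\begin{equation}\label{eq:eta}
2n^3\theta^s\le Q^{-8}.
\end{equation}

Take atoms $p_1,\dots,p_n$ and an atom $z_v$ for each node $v$. Let $\Phi$ be the conjunction of the following Horn clauses:
\begin{itemize}
\item $p_{\lambda(v)}\to z_v$, for each node $v$;
\item $\bigl(\bigwedge_{v\to v'}z_{v'}\bigr)\to z_v$, for each node $v$ that is not in a last layer;
\item $\bigl(\bigwedge_{v}z_v\bigr)\to\bot$, for each gate, where $v$ ranges over the first layers of that gate.
\end{itemize}
Our KB is $K=\{p_x\wedge\Phi \mid x\in[n]\}$. Its total size is polynomial in $n$.

From the facts $p_x$ with $x\in X$, the first two kinds of clauses derive $z_v$ exactly when no path from $v$ to a last layer has all its labels in $\overline X$. So, for nonempty $X$,
\begin{equation}\label{eq:cons}
X\text{ is consistent}\iff \overline X\text{ opens all of }G_1,\dots,G_R .
\end{equation}

Call $K$ \emph{regular} if the conclusion of Lemma \ref{lem:gate}(3) holds for all $R$ gates. This happens with probability at least $1-2^{-n}$. In that case, (\ref{eq:cons}) also holds for $X=\emptyset$.

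\begin{proposition}\label{prop:regular}
If $K$ is regular, then $d(K)\le d$ and $I_{\cal D}(K)=1$.
\end{proposition}

\begin{proof}
The complement of a repair is a minimal set that opens all the gates. By Lemma \ref{lem:gate}(1), it has at most $Rs\le d$ elements. The KB is inconsistent, since $\emptyset$ opens no gate. By regularity, every set of at most $n/2$ formulae is consistent, so any two MUSes intersect.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge8$, $1\le d\le n/8$ and $Q\ge n$, and let $R\ge1$ be given by (\ref{eq:R}). Run any protocol with $Q$ explaining experts and fewer than $R$ rounds on the random KB $K$. The probability that it outputs a consistent set $X$ with $|\overline X|<2d$ is at most $Q^{-5}+2^{-n}$.
\end{theorem}

\begin{proof}
We may assume that the protocol has exactly $R-1$ rounds. We regard its output as the only query of round $R$.

For $1\le i\le R$, call $X$ \emph{$i$-consistent} if $|\overline X|\ge q_{i+1}n$ and $\overline X$ opens $G_1,\dots,G_i$. This property is closed under subsets and depends only on the first $i$ gates. Let
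\[
B_i=\{X \mid |\overline X|<q_{i+1}n\text{ and }\overline X\text{ opens }G_i\}.
\]
If $K$ is regular, then consistency and $i$-consistency agree outside $B_i$. Indeed, if $|\overline X|\ge q_{i+1}n$, then $\overline X$ opens every $G_j$ with $j>i$. If $|\overline X|<q_{i+1}n$ and $X\notin B_i$, then $X$ is neither consistent nor $i$-consistent.

Consider the \emph{simulated run}, in which the experts of round $i$ use $i$-consistency in place of consistency, also when they compute a MUS. In this run, the queries of round $i$ depend only on the random bits and on $G_1,\dots,G_{i-1}$. They are therefore independent of $G_i$.

A \emph{prefix} of $X$ is a set $X\cap[k]$ with $1\le k\le n$. Say that the simulated run \emph{leaks} if, for some $i$, a prefix of a query of round $i$ lies in $B_i$. By Lemma \ref{lem:gate}(2) and (\ref{eq:eta}), it leaks with probability at most $RQn\cdot Q^{-8}\le Q^{-5}$.

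Suppose that $K$ is regular and that there is no leak. We show by induction on the rounds that the real run equals the simulated run. Let $X$ be a query of round $i$. The two notions agree on $\emptyset$ and on all prefixes of $X$, including $X$ itself. So the yes/no answers are the same.

If $X$ is inconsistent, then in both runs the deletion procedure first reduces $X$ to the same shortest inconsistent prefix $X'$. After that it tests only proper subsets of $X'$. Removing the largest element of $X'$ gives an $i$-consistent set, so every proper subset of $X'$ has a complement of size at least $q_{i+1}n$. None of these subsets is in $B_i$. Hence the same MUS is returned, which completes the induction.

The real output $X$ is thus the simulated query of round $R$, and $X\notin B_R$. If $|\overline X|<2d=q_{R+1}n$, then $\overline X$ does not open $G_R$, and $X$ is inconsistent.
\end{proof}

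In other words, a protocol that stops early misses a repair by a wide margin. With high probability, its output is either inconsistent or discards at least twice as many formulae as the worst repair.

The argument extends to quantum protocols by the hybrid method of \cite{BBBV97}. Here a round applies the map $|X,b\rangle\mapsto|X,b\oplus[X\text{ consistent}]\rangle$ to $Q$ registers in parallel. Arbitrary unitaries are allowed between rounds, and the output is measured at the end.

\begin{proposition}\label{prop:quantum}
With the parameters of Theorem \ref{thm:lower}, a quantum protocol with fewer than $R$ rounds outputs a consistent $X$ with $|\overline X|<2d$ with probability less than $1/10$.
\end{proposition}

\begin{proof}
Define the simulated run as before, and let $\psi_i$ be its state just before round $i$. Let $\Pi_i$ project onto the basis states in which some query register holds a member of $B_i$. Since $\psi_i$ is independent of $G_i$, we have $\E\|\Pi_i\psi_i\|^2\le Q\cdot Q^{-8}$.

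If $K$ is regular, the real and simulated query operators of round $i$ agree on the kernel of $\Pi_i$. By the triangle inequality, the two final states are then at distance at most $2\sum_i\|\Pi_i\psi_i\|$. The probability of any event differs between the two runs by at most twice this distance. The simulated output lies in $B_R$ with probability at most $Q^{-8}$. So the probability in the statement is at most $2^{-n}+Q^{-8}+4RQ^{-7/2}$. This is less than $1/10$, because $R\le n\le Q$ and $n\ge8$.
\end{proof}

\section{An Optimal Repair Protocol}\label{sec:upper}

We now match the lower bound. Following \cite{KUW88}, the protocol accepts the longest consistent prefix of a random ordering and rejects the formulae that this blocks. It gains from a large $Q$ by trying many orderings and keeping the best one.

The protocol maintains a consistent set $C$ of \emph{accepted} formulae and a set $U$ of \emph{undecided} formulae. All other formulae are \emph{rejected}, and $C$ blocks each of them. Initially $C=\emptyset$ and $U=[n]$. While $|U|>\log Q$, it repeats the following iteration, which takes two rounds.
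\begin{enumerate}
\item Draw $\lfloor Q/n\rfloor$ independent uniform orderings of $U$. For each one, test all its prefixes together with $C$. Let $P$ be the longest prefix such that $C\cup P$ is consistent.
\item For each ordering, find the set $L$ of formulae of $U$ that $C\cup P$ blocks.
\item Toss a fair coin. On heads, select an ordering with the largest $|L|$. On tails, select one with the largest $|P\cup L|$. Accept its $P$ and reject its $L$.
\end{enumerate}
When $|U|\le\log Q$, one last round tests $C\cup A$ for all $A\subseteq U$. A maximal consistent set among these is a repair. Each iteration decides at least one formula, so the protocol always terminates with a repair.

\begin{lemma}\label{lem:prefix}
Let $m=|U|\ge1$ and let $a>0$ be real. With probability at least $Q^{-1/4}$, a uniform ordering of $U$ satisfies
\[
|L|>a\qquad\text{or}\qquad |U\setminus(P\cup L)|<\max\bigl(2a,\;mQ^{-1/(8a)}\bigr).
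\]
\end{lemma}

\begin{proof}
Let $m'$ be the maximum in the statement, rounded up. The formula that follows $P$ in the ordering, if there is one, is in $L$. So the second alternative holds whenever $|U\setminus P|\le m'$. In particular, we may assume that $m'<m$.

Reveal the ordering one formula at a time. Stop with success when the current prefix is consistent with $C$, and either the two together block more than $a$ formulae of $U$ or only $m'$ formulae remain. Stop with failure if a blocked formula is drawn before that. Success implies one of the two alternatives.

If $j>m'$ formulae remain and we have not stopped, the next one is blocked with probability at most $a/j\le1/2$. So the probability of success is at least
\[
\prod_{j=m'+1}^{m}\Bigl(1-\frac aj\Bigr)\ \ge\ \exp\Bigl(-2a\sum_{j=m'+1}^m\frac1j\Bigr)\ \ge\ \Bigl(\frac{m'}{m}\Bigr)^{2a}\ \ge\ Q^{-1/4}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
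Let $Q\ge\max(4,n^2)$ and $1\le d\le n$. If $d(K)\le d$, the protocol finds a repair in $O(1+\sqrt{d\log(2n/d)/\log Q})$ expected rounds. It does not need to know $d$.
\end{proposition}

\begin{proof}
There are at least $\lfloor\sqrt Q\rfloor\ge Q^{1/4}$ orderings. Fix $a$. With probability at least $1-1/e$, one of the orderings satisfies an alternative of Lemma \ref{lem:prefix}. Taking the coin into account, the selected ordering does so with probability at least $1/4$, whatever the past.

Suppose that $|U|\le m_0$, and let $2a\le m_1\le m_0$. At most $\min(d,m_0)$ further formulae are ever rejected, so the first alternative occurs at most $\min(d,m_0)/a$ times. The second occurs at most $1+8a\log(m_0/m_1)/\log Q$ times before $|U|\le m_1$. Hence the expected number of iterations until $|U|\le m_1$, or until the loop ends, is
\begin{equation}\label{eq:stage}
O\Bigl(1+\frac{\min(d,m_0)}{a}+\frac{a\log(m_0/m_1)}{\log Q}\Bigr).
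\end{equation}

Put $T=\max(1,\sqrt{d\log(2n/d)/\log Q})$. If $n>2d$, apply (\ref{eq:stage}) with $m_0=n$, $m_1=2d$ and $a=d/T$. This gives $O(T)$ iterations.

Next take $m_0=2d,d,d/2,\dots$ as long as $m_0>\log Q$, with $m_1=m_0/2$ and $a=\frac14\sqrt{m_0\log Q}$. Each such stage costs $O(\sqrt{m_0/\log Q})$ iterations. The sum is $O(\sqrt{d/\log Q})=O(T)$.
\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $1\le d\le n$ and $Q\ge n^2$. Consider the following tasks on KBs of $n$ formulae:
\begin{itemize}
\item[(1)] find a repair, given that $d(K)\le d$;
\item[(2)] find a MUS, given that $K$ is inconsistent and all its MUSes have size at most $d$.
\end{itemize}
For each task, the least number of rounds in which a protocol with $Q$ experts can succeed with probability at least $2/3$ on every instance is
\[
\Theta\left(1+\sqrt{\frac{d\log(2n/d)}{\log Q}}\right),
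\]
with absolute constants. The lower bounds hold for Horn formulae of size polynomial in $n$, and also for quantum protocols. For task (1), the lower bound also holds for classical protocols with explaining experts.
\end{theorem}

\begin{proof}
\emph{Task (1).} The upper bound follows from Proposition \ref{prop:upper} and Markov's inequality.

At least one round is needed, because a single self-contradictory formula among consistent ones may be in position $1$ or in position $2$. This covers the case $n<8$. Now let $n\ge8$.

If $d\le n/8$, then $\log(n/(4d))\ge\frac14\log(2n/d)$. So $\max(1,R)$ has the claimed order. When $R\ge1$, a correct protocol succeeds on our random KB with probability at least $\frac23(1-2^{-n})$, by Proposition \ref{prop:regular}. By Theorem \ref{thm:lower} or Proposition \ref{prop:quantum}, it uses at least $R$ rounds. If $d>n/8$, apply this to $\lfloor n/8\rfloor$, which changes $d\log(2n/d)$ by at most a constant factor.

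\emph{Task (2).} The sets $X$ such that $\overline X$ is inconsistent form an independence system. Its maximal members are the complements of the MUSes. The upper bound follows by running the repair protocol on this system.

For the lower bound, one round is needed as before. Take the gates of Section \ref{sec:lower}, and let $\Phi^*$ consist of the following Horn clauses:
\begin{itemize}
\item $p_{\lambda(v)}\to r_v$ for $v$ in a first layer, and $r_v\wedge p_{\lambda(v')}\to r_{v'}$ for each arc $v\to v'$;
\item $r_v\to o_j$ for $v$ in a last layer of $G_j$, and $o_1\wedge\dots\wedge o_R\to\bot$.
\end{itemize}
In $K^*=\{p_x\wedge\Phi^*\mid x\in[n]\}$, a set $Y$ is inconsistent iff it opens all the gates. For regular $K$, this holds iff $\overline Y$ is consistent in $K$. So $K^*$ is an instance of task (2). By complementing sets and negating answers, a protocol that finds a MUS of $K^*$ becomes one that finds a repair of $K$ in the same number of rounds.
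\end{proof}

Taking $d=n$ answers the question of \cite{KUW88} for general independence systems.

\begin{corollary}
For $n\ge2$ and $n^2\le Q\le2^n$, finding a maximal independent set of an $n$-element independence system with $Q$ independence queries per round has randomized round complexity $\Theta(\sqrt{n/\log Q})$.
\end{corollary}

\section{MUS-Decomposition Based Repair}\label{sec:decomp}

We now ask which of the notions of \cite{JMRSS14} allow faster repair. The distribution index alone does not.

\begin{example}
Let $1\le k\le n/4$. Take a regular hard KB with $n'=n-2(k-1)$ formulae and $d=\lfloor n'/8\rfloor$. Add $k-1$ pairs $\{a_i,\neg a_i\}$ on fresh atoms. The result has $n$ formulae and distribution index $k$. By Theorem \ref{thm:lower}, such KBs still need $\Omega(\sqrt{n/\log Q})$ rounds.
\end{example}

The size of the largest component does help. If the components were given, we could repair them all in parallel. The difficulty is that they are not given, and a negative answer does not say which component caused it.

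\begin{example}
In $K=\{a_1,\neg a_1,\dots,a_{n/2},\neg a_{n/2}\}$ we have $c(K)=2$. Yet a random ordering typically meets its first conflict after about $\sqrt n$ formulae, and its consistent prefix blocks only that many.
\end{example}

\begin{theorem}\label{thm:decomp}
There is a protocol with $O(n^4)$ experts that always outputs a repair and takes
\[
O\bigl((\sqrt{c(K)}+\log\log n)\log n\bigr)
\]
rounds in expectation. It is given neither the MUS-decomposition nor $c(K)$.

Conversely, let $2\le c\le n$ and $Q\ge n^2$. A protocol with $Q$ experts that finds a repair with probability at least $2/3$ whenever $c(K)\le c$ needs $\Omega(\sqrt{c/\log Q})$ rounds.
\end{theorem}

The lower bound follows from Theorem \ref{thm:main} applied to KBs of $c$ formulae, padded with $n-c$ fresh atoms. The rest of this section proves the upper bound. We may assume that $n$ is larger than a suitable constant.

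\subsection{Groups and Links}

As before, the protocol maintains a consistent set $C$ that blocks all rejected formulae. The undecided formulae are now partitioned into \emph{groups}, each contained in one component. Initially the groups are singletons.

The protocol works in phases. A phase begins by computing, for each group $g$, a maximal subset $A_g\subseteq g$ such that $C\cup A_g$ is consistent.

\begin{definition}[Compatible groups]
A set $S$ of groups is compatible if $C\cup\bigcup_{g\in S}A_g$ is consistent. A group $g$ is pivotal for $S$ if $S\setminus\{g\}$ is compatible and $S\cup\{g\}$ is not.
\end{definition}

If $S$ is compatible, we can \emph{settle} it: for each $g\in S$, accept $A_g$ and reject $g\setminus A_g$. By the maximality of $A_g$, the new $C$ blocks the rejected formulae. A pivotal group gives another kind of progress.

\begin{lemma}\label{lem:link}
Given a set $S$ for which $g$ is pivotal, one round of at most $n$ checks finds a group $g'\ne g$ in the same component as $g$.
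\end{lemma}

\begin{proof}
List $S\setminus\{g\}$ as $g_1,\dots,g_r$. Find the least $j$ such that $\{g,g_1,\dots,g_j\}$ is incompatible. We have $j\ge1$, because $\{g\}$ is compatible. Removing either $g$ or $g_j$ from this set makes it compatible. So some MUS meets both $A_g$ and $A_{g_j}$, and we take $g'=g_j$.
\end{proof}

We call $\{g,g'\}$ a \emph{link}. Linked groups will be merged, as in Bor\r{u}vka's spanning tree algorithm.

\subsection{Probing an Unknown Decomposition}

The next procedure ensures that every group either obtains a link or has a good chance of being settled. It samples groups at slowly increasing rates, and stops raising the rate of a group once that group is seen to be pivotal. Setting aside the elements that take part in the first conflicts of a random sample is also the basis of the matroid algorithms in \cite{KPS25}.

Let $\gamma\le n$ be a guess for $c(K)$. Define the rates
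\[
t_0=\frac1{32n},\qquad t_{i+1}=\min\Bigl(\frac12,\ t_i+\sqrt{\frac{t_i}{2\gamma}}\Bigr),
\]
and let $J$ be the first index with $t_J=1/2$. Until the rate reaches $1/2$, we have $2\gamma t_{i+1}\ge\sqrt{2\gamma t_i}$. So $t_i\ge1/(4\gamma)$ after $O(\log\log n)$ steps. From then on, $\sqrt{t_i}$ grows by at least $1/(4\sqrt\gamma)$ in each step but the last. Hence $J=O(\sqrt\gamma+\log\log n)$.

Each group $g$ has a rate $\pi_g$, initially $t_0$. A \emph{sample} is a random set of groups that contains each $g$ independently with probability $\pi_g$. Initially no group is frozen. For $i=0,\dots,J-1$, the procedure does the following in one round.
\begin{enumerate}
\item Draw $n^3$ samples and determine the pivotal groups of each.
\item Freeze every group that is pivotal for one of these samples. Its rate never changes again.
\item Raise the rate of every unfrozen group to $t_{i+1}$.
\end{enumerate}
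It then finds a link for every frozen group by Lemma \ref{lem:link}. Finally, it draws one fresh sample $S^*$ and tests it.

\begin{lemma}\label{lem:probe}
If $\gamma\ge c(K)$, then $S^*$ is compatible with probability at least $15/16$.
\end{lemma}

\begin{proof}
For a rate vector $\pi$, let $F(\pi)$ be the probability that a sample is incompatible. Let $b_g(\pi)$ be the probability that $g$ is pivotal for a sample. Conditioning on whether $g$ is sampled shows that $\partial F/\partial\pi_g=b_g$ (the Margulis--Russo formula).

Put $\delta=(64n)^{-2}$. A group with $b_g(\pi)>\delta$ escapes freezing in a given step with probability at most $e^{-\delta n^3}$. There are at most $n$ groups and $O(\sqrt n)$ steps. So, for large $n$, with probability at least $63/64$, every group satisfies $b_g(\pi)\le\delta$ whenever its rate is about to be raised. Assume this from now on.

Consider one step, starting from $\pi$. Let $\pi'$ be any point of the segment from $\pi$ to the next rate vector. We claim that, for every $g$,
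\begin{equation}\label{eq:window}
b_g(\pi')^2\le e\,b_g(\pi).
\end{equation}
Since consistency is decided component by component, we can write $b_g=\beta\rho$. Here $\beta$ is the probability that $g$ is pivotal for the part of the sample in its own component, and $\rho$ is the probability that the rest of the sample is compatible. We have $\rho(\pi')\le\rho(\pi)\le1$.

The event that defines $\beta$ depends on at most $\gamma$ groups $h$. The Cauchy--Schwarz inequality, applied to the likelihood ratio on these groups, gives
\[
\beta(\pi')^2\le\beta(\pi)\prod_h\Bigl(1+\frac{(\pi'_h-\pi_h)^2}{\pi_h(1-\pi_h)}\Bigr)\le\beta(\pi)\Bigl(1+\frac1\gamma\Bigr)^{\gamma}\le e\,\beta(\pi).
\]
This proves (\ref{eq:window}).

Thus $b_g\le\sqrt{e\delta}$ at all times when the rate of $g$ is increasing. Each rate increases by less than $1/2$ in total. Initially $F\le nt_0=1/32$, because the empty sample is compatible. Integrating along the path of the rates, the final value of $F$ is at most $1/32+n\sqrt{e\delta}/2\le1/32+1/64$. Adding the excluded probability $1/64$ gives $1/16$.
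\end{proof}

That is, a conflict inside a small component cannot become likely all at once. It is first visible in a polynomially small fraction of the samples, and at that point it is not yet masked by the other components.

The phase ends as follows. If $S^*$ is compatible, we settle it. Then we merge the remaining groups along the links that join two of them. Each new group still lies in one component, whether or not the guess $\gamma$ is right.

\begin{lemma}\label{lem:phase}
If $\gamma\ge c(K)$, a phase that starts with $k$ groups ends with at most $15k/16$ groups in expectation.
\end{lemma}

\begin{proof}
Condition on everything that precedes the drawing of $S^*$. Let $f$ be the number of frozen groups. Each of them has a link, so the links contain a forest with at least $f/2$ edges. Let $Z$ be the number of edges of this forest with both ends outside $S^*$. If $S^*$ is compatible, at most $k-|S^*|-Z$ groups remain after merging. This quantity is never negative.

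Unfrozen groups have rate $1/2$, so $\E|S^*|\ge(k-f)/2$. All rates are at most $1/2$, so $\E Z\ge f/8$. Hence $\E[k-|S^*|-Z]\le7k/8$.

Now remove the conditioning. By Lemma \ref{lem:probe}, $S^*$ is incompatible with probability at most $1/16$, and then at most $k$ groups remain. The expected number of groups is therefore at most $7k/8+k/16$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:decomp}]
We first bound the cost of a phase in which all groups have size at most $\gamma$. To compute $A_g$, run $n$ independent copies of the protocol of Section \ref{sec:upper} on the independence system $\{A\subseteq g\mid C\cup A\text{ is consistent}\}$. Give each copy $n^2$ experts, and keep the first one to finish.

By Proposition \ref{prop:upper}, each copy takes at most $\tau=O(\sqrt\gamma)$ rounds in expectation. By Markov's inequality, some group is unfinished after $j\tau$ rounds with probability at most $nj^{-n}$. So all the sets $A_g$ are found in $O(\sqrt\gamma)$ expected rounds. The whole phase takes $O(\sqrt\gamma+\log\log n)$ expected rounds and uses $O(n^4)$ experts.

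Let $\gamma_0=\lceil\log\log n\rceil^2$. For $i=0,1,2,\dots$, \emph{attempt} $i$ runs $\lceil16\ln(10n)\rceil$ phases with $\gamma=\min(n,4^i\gamma_0)$. It is abandoned as soon as a group has size larger than $\gamma$. Each attempt continues from the state left by the previous one. The protocol stops when no group remains, and $C$ is then a repair.

Once started, attempt $i$ costs $O(2^i\sqrt{\gamma_0}\log n)$ expected rounds. Let $i_0$ be the first attempt with $\gamma\ge c(K)$. From then on no attempt is abandoned, since groups lie inside components. By Lemma \ref{lem:phase}, each of these attempts leaves at most $n(15/16)^{16\ln(10n)}\le1/10$ groups in expectation. So attempt $i_0+j$ is started with probability at most $10^{-j}$. The expected total number of rounds is therefore
\[
O\bigl(2^{i_0}\sqrt{\gamma_0}\log n\bigr)=O\bigl((\sqrt{c(K)}+\log\log n)\log n\bigr).\qedhere
\]
\end{proof}

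\section{Conclusion}\label{sec:conclusion}

For $Q\ge n^2$ black-box checks per round, we determined the number of rounds needed to find a repair or a conflict, up to a constant factor. With polynomially many experts, about $\sqrt n$ rounds are unavoidable in general. Together with \cite{KPS25}, this shows that general KBs are polynomially harder than matroids. On the positive side, the MUS-decomposition of \cite{JMRSS14} does support parallel repair. Up to logarithmic factors, it replaces $n$ by the size of the largest component, and it need not be computed first.

Our lower bounds concern a coordinator who sees only the experts' answers. They say nothing about algorithms that inspect the formulae or receive satisfying models. Also, each formula of our hard KBs is a fact conjoined with a common Horn theory, rather than a single clause. We leave open the round complexity for KBs of single clauses, the round complexity of repair in terms of the size of the largest MUS, and the exact logarithmic factors in Theorem \ref{thm:decomp}.

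\end{document}
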